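# Conditioning of AMOR: Width-Independent Lower Bounds and Optimal Constructions for Operator Learning with Fixed Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced-basis neural operators such as AMOR are universal with a fixed finite basis, provided the channel width may grow. We determine what this costs in conditioning, measured for scalar fields in the continuum by the first-order amplification of errors in the modal encoders. Fix a continuous, point-separating basis that contains the constant. For differentiable targets with compact Jacobians, the least condition number compatible with arbitrarily accurate approximation equals the supremum of an explicit factorization norm of the Jacobian. It is finite exactly when the target is Lipschitz from $L^1$ to $L^2$. Two nonlocal rounds approach this value, whereas one round can be infinitely worse.

At accuracy $\varepsilon$ on bounded $H^s$ inputs in $d$ dimensions, with $k\ge d+1$ modes, the optimal worst-case condition number over $1$-Lipschitz operators on $L^2$ has order $(1+\varepsilon^{-d/s}/k)^{1/2}$. A periodic shift attains this order, and its least product of layer norms has order $1+\varepsilon^{-d/s}/k$. For three-dimensional diffusion with $s\ge1$, the condition number is at least $ck^{-1/2}\varepsilon^{-1/(2s+2)}$. These lower bounds hold for every basis, width, depth, and Lipschitz activation.

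## 1. Introduction

Neural operators approximate solution maps of parametric PDEs by alternating pointwise nonlinearities with nonlocal linear layers. In the Fourier Neural Operator (FNO) and in Adaptive Modal Operator Refinement (AMOR) [1], a nonlocal layer keeps $k$ modal coefficients of each of $d_v$ channels. Universality theorems suggest that channels can replace modes. Lanthaler, Li, and Stuart [2] showed that the spatial average suffices when coordinates are supplied. Voderholzer, Vetter, and O'Leary-Roseberry [1, Theorem 1] proved that AMOR is universal without coordinates, for any fixed continuous bases that contain the constant and separate points. They note that their theorem leaves the conditioning uncontrolled and does not measure the benefit of a larger or better basis.

These two questions have a common answer. The basis and the target determine a least possible condition number, which no width or depth can reduce. Our contributions are:

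- **(C1) An exact formula for the optimal conditioning.** For bases as in [1] and differentiable targets with compact Jacobians, we identify the optimal condition number, with no loss of constants (Theorem 1). The construction uses a second nonlocal round to correct the first. Networks with one round, including those in the proof in [1], can be arbitrarily worse (Proposition 3).
- **(C2) A sharp trade-off between modes, conditioning, and accuracy.** On the cube, we determine the minimax condition number for operators that are $1$-Lipschitz from $H^{-r}$ to $L^2$ (Theorem 4). It stays bounded at fixed $k$ exactly when $r>d/2$.
- **(C3) Lower bounds for transport and diffusion.** With fixed bases, both the condition number and the product of layer norms must diverge for a periodic shift, and for the diffusion coefficient-to-solution map in dimension $d\ge2$ (Theorems 5 and 6). Both rates are sharp for the shift.

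**Related Work.** The closest results are the universality theorems [1, 2]. From [1] we take the device of decoding mode values from a constant channel. The lower bounds in [3, 4] count parameters or bits, and Wen and Mishra [5] count the functionals transmitted by finite-rank layers. Such obstructions disappear when the width is unrestricted. Approximation of derivatives in operator norm, and the role of compactness in it, are studied in [6, 7]. Our lower bounds assume only that values are approximated.

Products of spectral norms and of interlayer Jacobian norms are standard in generalization theory [8, 9], and norm constraints are known to limit finite-dimensional ReLU networks [10]. Our factorization norm is a variant of the $\gamma_2$ norms used in quantum query complexity [11], and the telescoping step in Lemma 8 parallels the hybrid argument of [12]. The correction round adapts classical iterative refinement [13, Ch. 12]. We know of no earlier determination of the optimal conditioning of a fixed-basis neural operator.

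## 2. Mathematical Setup and Theory

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with $|\Omega|=1$, and let $\mathcal U=L^2(\Omega)$. Finite arrays carry the Euclidean norm $|\cdot|$, and $\|\cdot\|$ denotes $L^2$ norms and operator norms.

Let $V\subset\mathcal U$ be a $k$-dimensional space containing all input and output modes, with orthonormal basis $\varphi_1,\dots,\varphi_k$. The encoder $\Phi^*h=(\int\varphi_mh)_{m\le k}$ acts channelwise, and the decoder $\Phi$ is its adjoint. Put
$$\mathbf p=(\varphi_1,\dots,\varphi_k),\qquad \rho=|\mathbf p|^2,\qquad\text{so that }\int_\Omega\rho=k .$$

We call $V$ *admissible* if it consists of continuous functions on $\bar\Omega$, contains the constants, and separates points. Only our upper bounds need admissibility. They use $\varphi_1=1,\varphi_2,\dots,\varphi_k$ as both the input and the output basis.

### 2.1 AMOR and Its Condition Number

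With the scalar gates absorbed into the weights, an AMOR network [1] is
$$
\begin{aligned}
h^{(0)}&=w^{\mathcal R}a+b^{\mathcal R},\\
h^{(\ell+1)}&=\iota_\ell h^{(\ell)}+\sigma\bigl(W^{(\ell)}h^{(\ell)}+\mathcal K^{(\ell)}h^{(\ell)}+b^{(\ell)}\bigr),\qquad 0\le\ell\le L,\\
\Psi_\theta(a)&=W_2^{\mathcal Q}\,\sigma\bigl(W_1^{\mathcal Q}h^{(L+1)}+b_1^{\mathcal Q}\bigr)+b_2^{\mathcal Q}.
\end{aligned}
$$
Here $\mathcal K^{(\ell)}=\Phi T^{(\ell)}\Phi^*$, and the matrix $T^{(\ell)}$ couples modes and channels. The transition block has $\iota_1=0$, and all other blocks have $\iota_\ell=1$. The activation is $c_\sigma$-Lipschitz. We fix a Borel representative $\sigma'$ of its derivative with $|\sigma'|\le c_\sigma$, taking $\sigma'(0)=0$ for ReLU.

We linearize as in backpropagation. Let $D_\ell$ be multiplication by $\sigma'$ of the preactivation of block $\ell$, and let $J_{\mathcal Q}$ be the linearized projection. Define
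$$
J_\ell=\iota_\ell I+D_\ell(W^{(\ell)}+\mathcal K^{(\ell)}),\qquad
F_\ell=J_{\ell-1}\cdots J_0\,w^{\mathcal R},\qquad
R_\ell=J_{\mathcal Q}J_L\cdots J_{\ell+1}D_\ell\mathcal K^{(\ell)},
$$
and $D\Psi_\theta=J_{\mathcal Q}F_{L+1}$. All of these depend on $a$.

To first order, a unit change of the input moves $h^{(\ell)}$ by at most $\|F_\ell\|$. If block $\ell$ encodes $h^{(\ell)}+e$ instead of $h^{(\ell)}$, the output moves by $R_\ell e$. Quadrature errors in the encoder have this form. The *condition number*
$$
\operatorname{cond}_\theta(a)=\sum_{\ell=0}^L\|R_\ell(a)\|\,\|F_\ell(a)\|
$$
therefore bounds the amplification of encoding errors, measured relative to the response of the hidden state.

We also consider the *product of layer norms*
$$
\mathcal W_\theta=c_\sigma|w^{\mathcal R}|\,\|W_1^{\mathcal Q}\|\,\|W_2^{\mathcal Q}\|\prod_{\ell=0}^L\bigl(\iota_\ell+c_\sigma\|W^{(\ell)}\|+c_\sigma\|T^{(\ell)}\|\bigr).
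$$
This is the usual Lipschitz certificate for $\Psi_\theta$, and $\operatorname{cond}_\theta\le(L+1)\mathcal W_\theta$.

A channel of $h^{(\ell)}$ is *active* if a chain of nonzero weights and residual connections leads to it from the input. Block $\ell$ is a *round* if $T^{(\ell)}$ has a nonzero weight on an active channel. The universality construction in [1] has one round.

### 2.2 Well-Conditioned Universal Approximation

For a bounded operator $B$ on $\mathcal U$, define $\gamma_V(B)\in[0,\infty]$ as the infimum of all $t$ for which some $f\in L^\infty(\Omega;\ell^2)$ with $\|f\|_\infty\le1$ satisfies
$$
\|Bv\|\le t\,|\Phi^*(fv)|\qquad\text{for all }v\in\mathcal U. \tag{1}
$$
Thus $B$ must factor through a pointwise lifting followed by the encoder. Condition (1) is a semidefinite constraint on the Gram kernel $f(x)\cdot f(y)$.

Fix $M_\infty>0$ and let $U=\{a:\|a\|_\infty<M_\infty\}$. An operator $\Psi^\dagger:U\to\mathcal U$ is *regular* if it is $L^2$-continuous and has bounded Jacobians $D\Psi^\dagger(a):\mathcal U\to\mathcal U$ in the following sense. For all $a\in U$ and $v_1,\dots,v_n\in L^\infty$, the map $t\mapsto\Psi^\dagger(a+\sum t_iv_i)$ is $C^1$ near $0$, with partial derivatives $D\Psi^\dagger(a+\sum t_iv_i)v_j$.

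Let $\operatorname{cond}_V(\Psi^\dagger)\in[0,\infty]$ be the infimum of all $\Lambda$ with the following property. For every $L^2$-compact $K$ with $\sup_K\|a\|_\infty<M_\infty$ and every $\varepsilon>0$, some AMOR network with modes in $V$ satisfies
$$
\sup_{a\in K}\|\Psi_\theta(a)-\Psi^\dagger(a)\|<\varepsilon,\qquad \sup_{a\in K}\operatorname{cond}_\theta(a)\le\Lambda .
$$
Width, depth, and activation are unrestricted.

**Theorem 1 (Optimal conditioning with a fixed basis).** *Let $V$ be admissible, and let $\Psi^\dagger$ be regular with compact Jacobians. Then*
$$
\operatorname{cond}_V(\Psi^\dagger)=\sup_{a\in U}\gamma_V\bigl(D\Psi^\dagger(a)\bigr).
$$
*The infimum is unchanged if only ReLU networks with $L=7$ and two rounds are allowed. If $\operatorname{Lip}_{1\to2}\in[0,\infty]$ is the Lipschitz constant of $\Psi^\dagger$ from $L^1$ to $L^2$, then*
$$
(\max\rho)^{-1/2}\operatorname{Lip}_{1\to2}\le\operatorname{cond}_V(\Psi^\dagger)\le\operatorname{Lip}_{1\to2}. \tag{2}
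$$

For the lower bound, we split the network Jacobian according to the first kernel through which a perturbation passes. For the upper bound, a first round measures the input, possibly in an ill-conditioned way. A second round uses this measurement to select a nearly optimal lifting in (1), and cancels the first-order effect of errors in the first round. All proofs are in Appendix A.

**Remark 2 (Basis quality).** For every $V$ and every $B$ with $\gamma_V(B)<\infty$, Lemma 7 gives
$$
\|Bv\|\le\gamma_V(B)\int\rho^{1/2}|v|,\qquad \|B\|_{\mathrm{HS}}\le\sqrt k\,\gamma_V(B).
$$
A well-conditioned network thus needs $\rho$ to be large wherever localized input changes have a large effect. The total mass available for this purpose is $k$.

**Proposition 3 (One round does not suffice).** *For $M_\infty=1$, there is a regular operator with Jacobians of rank at most one and $\operatorname{Lip}_{1\to2}<\infty$ such that, for every $V$, the infimum defining $\operatorname{cond}_V$ becomes infinite when restricted to networks with at most one round.*

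### 2.3 Trading Modes for Conditioning

From here on, the statements in the main text concern $\Omega=(0,1)^d$. Put $\langle\xi\rangle=1+|\xi|_\infty$, and use the periodic Sobolev norms $\|a\|_{H^t}^2=\sum_{\xi\in\mathbb Z^d}\langle\xi\rangle^{2t}|\hat a(\xi)|^2$. For $s>0$ and $r\ge0$, let
$$
\begin{aligned}
K_s&=\{a:\|a\|_{H^s}\le1,\ \|a\|_\infty\le1\},\\
\mathcal L_r&=\{\Psi:\mathcal U\to\mathcal U:\ \|\Psi(a)-\Psi(a')\|\le\|a-a'\|_{H^{-r}}\text{ for all }a,a'\}.
\end{aligned}
$$
An *$\varepsilon$-approximant* of $\Psi^\dagger$ is an AMOR network with error at most $\varepsilon$ on $K_s$. We write $\Lambda_\theta=\sup_{K_s}\operatorname{cond}_\theta$ and
$$
\Xi_r(\varepsilon)=\begin{cases}\varepsilon^{-(d-2r)/(s+r)},&r<d/2,\\ \log(1/\varepsilon),&r=d/2,\\ 1,&r>d/2.\end{cases}
$$
Throughout, $0<\varepsilon\le\varepsilon_0$. The positive constants $c,C,\varepsilon_0$, and those implicit in $\asymp$, depend only on $d,s,r$.

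**Theorem 4 (Sharp minimax conditioning).**

(a) *For every $k\ge1$ and $\varepsilon$, there is a linear $\Psi^\dagger\in\mathcal L_r$ all of whose $\varepsilon$-approximants with $\dim V\le k$ satisfy*
$$\Lambda_\theta\ge c\,\bigl(1+\Xi_r(\varepsilon)/k\bigr)^{1/2}.$$
*The bases may depend on $\Psi^\dagger$ and $\varepsilon$.*

(b) *For every $k\ge d+1$, there is an admissible $V$ with $\dim V\le k$ such that every $\Psi^\dagger\in\mathcal L_r$ has, for every $\varepsilon$, a ReLU $\varepsilon$-approximant with modes in $V$ and*
$$\Lambda_\theta\le C\,\bigl(1+\Xi_r(\varepsilon)/k\bigr)^{1/2}.$$

The space in (b) consists of trigonometric polynomials and the coordinates. Over these classes, learned or data-adapted bases can improve on it by at most a constant factor in the worst case.

## 3. Results and Discussion

### 3.1 Transport

Let $\mathcal Ta(x)=a(x-e_1/2)$, with periodic continuation. This is a solution operator of constant-velocity transport and an isometry of $L^2$.

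**Theorem 5 (Transport).** *For $k\ge d+1$, the infima over all $\varepsilon$-approximants of $\mathcal T$ with $\dim V\le k$ satisfy*
$$
\inf\Lambda_\theta\asymp\Bigl(1+\frac{\varepsilon^{-d/s}}k\Bigr)^{1/2},\qquad
\inf\mathcal W_\theta\asymp1+\frac{\varepsilon^{-d/s}}k .
$$

Keeping either quantity bounded requires $k\gtrsim\varepsilon^{-d/s}$, the mode count of a tensor-product spectral method. A network whose product of layer norms is capped, for example by spectral normalization, has a positive error floor at fixed $k$, however wide it is.

### 3.2 Elliptic Problems

The next equation is that of the nonlinear-diffusion benchmark in [1], with the source term fixed.

**Theorem 6 (Diffusion).** *Let $d\ge2$ and $s\ge1$, and let $\Psi^\dagger(a)=u\in H_0^1(\Omega)$ solve $-\nabla\cdot(e^a\nabla u)=1$. Every $\varepsilon$-approximant with $\dim V\le k$ satisfies*
$$
k\,\Lambda_\theta^2\ge c\begin{cases}\log(1/\varepsilon),&d=2,\\ \varepsilon^{-(d-2)/(s+1)},&d\ge3,\end{cases}
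\qquad\qquad k\,\mathcal W_\theta\ge c\,\varepsilon^{-(d-1)/(s+1)} .
$$

A coefficient in the zeroth-order term behaves differently. Let $u_a\in H_0^1(\Omega)$ solve $-\Delta u+e^au=1$, with $d\le3$. Then
$$u_a-u_{a'}=-(-\Delta+e^a)^{-1}\bigl((e^a-e^{a'})u_{a'}\bigr).$$
By the maximum principle, $u_{a'}$ is uniformly bounded, and the resolvent kernel is dominated by the Dirichlet Green's function, whose columns are bounded in $L^2$. Hence $\operatorname{Lip}_{1\to2}<\infty$ on $U$. The map is smooth on $L^\infty$, and its Jacobians are compact by Rellich's theorem. By Theorem 1, every fixed admissible basis reaches arbitrary accuracy for this problem with bounded condition number.

## 4. Limitations

The condition number is normwise and first order, and it concerns the encoders. We make no claim about componentwise floating-point errors, errors injected elsewhere, or training. Our constructions do not control the width, and we prove no upper bound matching Theorem 6.

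The proofs of the lower bounds are unchanged for position-dependent biases and any pattern of residual connections. They therefore cover the reference offsets and factorized tensors of [1], and also FNO with $k$ real Fourier modes. In particular, they do not explain the gap between AMOR and FNO observed in [1] on Kolmogorov flow.

## 5. Conclusions

Fixed-basis universality cannot in general be strengthened to universality with bounded conditioning. Among regular targets with compact Jacobians, the strengthening holds exactly for those that are Lipschitz from $L^1$ to $L^2$, and $\gamma_V$ gives the exact dependence on the basis. For the transport and diffusion problems above, bounded conditioning requires the number of modes to grow with the accuracy.

## Appendix A. Proofs and Technical Details

### A.1 Notation and Standing Facts

We write $M_fv=fv$. For $f\in L^\infty(\Omega;\ell^2)$, Parseval's identity gives
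$$
\|\Phi^*M_f\|_{\mathrm{HS}}^2=\sum_{m,i}\|\varphi_mf_i\|^2=\int\rho|f|^2\le k\|f\|_\infty^2. \tag{3}
$$
We use the Dunford–Pettis theorem [14, Ch. III] in the following form: every bounded linear map from $L^1(\Omega)$ to a separable Hilbert space is $v\mapsto\int fv$, where $\|f\|_\infty$ equals the norm of the map.

For any $a,v\in\mathcal U$, the Lipschitz curve $t\mapsto\Psi_\theta(a+tv)$ has derivative $D\Psi_\theta(a+tv)v$ for almost every $t$. This follows by induction over the layers. For almost every $x$, each preactivation $p(t,x)$ is absolutely continuous in $t$, and the change-of-variables formula gives
$$\sigma(p(t,x))-\sigma(p(0,x))=\int_0^t\sigma'(p)\,\partial_tp .$$
Consequently, if $a(t)=a_0+\delta\sum_{j\le n}t_jv_j$ and $\mathbb E$ denotes the uniform average over $t\in[-1,1]^n$, then
$$
\mathbb E\,D\Psi_\theta(a(t))v_j=\frac1{2\delta}\,\mathbb E\bigl[\Psi_\theta(a(t))\bigr]_{t_j=-1}^{t_j=1}. \tag{4}
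$$

### A.2 Tools for the Lower Bounds

**Lemma 7 (The factorization norm).** *Let $V\subset\mathcal U$ have dimension $k$.*

(i) *If $\gamma_V(B)<\infty$, then $\|B\|\le\gamma_V(B)$, $\|B\|_{\mathrm{HS}}\le\sqrt k\,\gamma_V(B)$, and $\|Bv\|\le\gamma_V(B)\int\rho^{1/2}|v|$.*

(ii) *If $1\in V$, then $\gamma_V(B)\le\|B\|_{L^1\to L^2}$.*

(iii) *The sets $\{\gamma_V\le t\}$ are convex and compact in the weak operator topology. In particular, $\gamma_V$ is subadditive.*

*Proof.* Part (i) follows from $|\Phi^*(fv)|\le\|fv\|$, from (3), and from $\Phi^*(fv)=\int(\mathbf p\otimes f)v$, respectively.

For (ii), write $Bv=t\int fv$ with $t=\|B\|_{L^1\to L^2}$ and $\|f\|_\infty\le1$, identifying the target space with $\ell^2$. Since $1\in V$, we have $|\int fv|\le|\Phi^*(fv)|$.

For (iii), put $G(x,y)=f(x)\cdot f(y)$. Then
$$
|\Phi^*(fv)|^2=q_G(v):=\sum_m\iint G(x,y)\,(\varphi_mv)(x)\,(\varphi_mv)(y)\,dx\,dy .
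$$
The kernels arising from $\|f\|_\infty\le1$ are exactly the symmetric positive semidefinite kernels in the unit ball of $L^\infty(\Omega^2)$. Indeed, such a kernel defines a contraction from $L^1$ to a separable Hilbert space, to which Dunford–Pettis applies. These kernels form a convex, weak-* compact set.

Since $\varphi_mv\in L^1$, the map $G\mapsto q_G(v)$ is linear and weak-* continuous. The map $B\mapsto\|Bv\|^2$ is convex and weakly lower semicontinuous. Hence the pairs $(B,G)$ with $\|Bv\|^2\le t'^2q_G(v)$ for all $v$ form a convex compact set. Project this set onto $B$ and intersect over $t'>t$. Subadditivity follows from convexity and homogeneity. ∎

The next lemma is the reason that width and depth do not enter the bounds.

**Lemma 8 (Structure of the network Jacobian).** *For every $a$, we have $D\Psi_\theta(a)=M_\mu+B$, where $\|\mu\|_\infty\le\mathcal W_\theta$ and*
$$
\gamma_V(B)\le\operatorname{cond}_\theta(a),\qquad \|B\|_{\mathrm{tr}}\le k\,\mathcal W_\theta .
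$$

*Proof.* Let $J_\ell^0=\iota_\ell I+D_\ell W^{(\ell)}$ be the pointwise part of $J_\ell$. Then $J_{\ell-1}^0\cdots J_0^0w^{\mathcal R}=M_{f_\ell}$ for some $f_\ell\in L^\infty(\Omega;\mathbb R^{d_v})$, and $F_\ell-M_{f_\ell}$ has finite rank.

For any $t<\|f_\ell\|_\infty$, apply $F_\ell$ to an orthonormal sequence supported in $\{|f_\ell|>t\}$. The finite-rank part tends to zero along this sequence, so
$$
\|f_\ell\|_\infty\le\|F_\ell\|. \tag{5}
$$
Telescoping the difference between $J_L\cdots J_0$ and $J_L^0\cdots J_0^0$ gives
$$
D\Psi_\theta(a)=J_{\mathcal Q}M_{f_{L+1}}+\sum_{\ell=0}^LR_\ell M_{f_\ell}=:M_\mu+B. \tag{6}
$$
The bound on $\mu$ is immediate. Because $R_\ell=R_\ell\Phi\Phi^*$, we have $\|R_\ell(f_\ell v)\|\le\|R_\ell\|\,|\Phi^*(f_\ell v)|$. The bound on $\gamma_V(B)$ follows from (5) and subadditivity.

For the trace norm, expand every factor as $J_\ell=J_\ell^0+D_\ell\Phi T^{(\ell)}\Phi^*$. Then $B$ is the sum of the products containing at least one kernel. Splitting such a product at its first encoder and last decoder writes it as $(\Phi^*M_{f'})^*X(\Phi^*M_f)$. By (3), its trace norm is at most $k\|f'\|_\infty\|X\|\|f\|_\infty$. This is at most $k$ times the corresponding term in the expansion of $\mathcal W_\theta$. Summing proves the claim. ∎

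We now convert accuracy of values into a constraint on the Jacobian.

**Lemma 9 (Testing on a cube).** *Let $v_1,\dots,v_n$ be orthonormal, let $w_j\in\mathcal U$ satisfy $v_jw_j=0$ almost everywhere, and let $A:\operatorname{span}\{v_j\}\to\mathcal U$ be linear. Suppose that, for some $u_0\in\mathcal U$,*
$$\|\Psi_\theta(a)-u_0-Aa\|\le\varepsilon,\qquad\operatorname{cond}_\theta(a)\le\Lambda$$
*on $\mathcal C=\{\delta\sum t_jv_j:t\in[-1,1]^n\}$. Then*
$$
\sum_j\langle Av_j,w_j\rangle\le2\Bigl(\sqrt{\min(k,n)}\,\Lambda+\frac\varepsilon\delta\Bigr)\Bigl(\sum_j\|w_j\|^2\Bigr)^{1/2}. \tag{7}
$$
*If the $w_j$ are orthonormal, then also*
$$
\sum_j\langle Av_j,w_j\rangle\le2k\,\mathcal W_\theta+2\sqrt n\,\frac\varepsilon\delta. \tag{8}
$$

*Proof.* Let $a(t)=\delta\sum t_jv_j$ and $I=\mathbb E\langle\Psi_\theta(a(t)),\sum t_jw_j\rangle$. Since $\mathbb Et_j=0$ and $\mathbb Et_it_j=\delta_{ij}/3$,
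$$
I\ge\frac\delta3\sum_j\langle Av_j,w_j\rangle-\frac\varepsilon{\sqrt3}\Bigl(\sum_j\|w_j\|^2\Bigr)^{1/2}.
$$
Now integrate by parts in $t_j$. The multiplication part in Lemma 8 drops out because $v_jw_j=0$, leaving
$$
I=\frac\delta2\,\mathbb E\sum_j(1-t_j^2)\langle B(a(t))v_j,w_j\rangle .
$$
Lemma 7(i) gives $\sum_j\|Bv_j\|^2\le\min(k,n)\Lambda^2$, and Cauchy–Schwarz proves (7). For orthonormal $w_j$, use $\sum_j|\langle Bv_j,w_j\rangle|\le\|B\|_{\mathrm{tr}}$ instead. ∎

### A.3 Realization in AMOR

In this subsection $V$ is admissible and $\sigma$ is ReLU. We use two elementary operations.

*Writing.* A bounded quantity $y$ can be written into an empty channel as $\sigma(y+\beta)=y+\beta$, with $\beta>\sup|y|$. Here $\sigma'=1$, and later biases remove $\beta$. We suppress these shifts.

*Rescaling.* A channel can be multiplied throughout the network by $\lambda>0$, by multiplying its incoming weights and biases by $\lambda$ and dividing its outgoing weights by $\lambda$. This leaves $\Psi_\theta$ unchanged. It multiplies the corresponding component of each $F_\ell$ by $\lambda$, and divides that of each $R_\ell$ by $\lambda$.

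**Lemma 10 (Pointwise maps).** *Let $G(x,y)$ and $\partial_yG(x,y)$ be continuous on $\bar\Omega\times\mathbb R^q$, with values in finite-dimensional spaces. For every bounded $Y\subset\mathbb R^q$, there are shallow ReLU networks $\mathcal N(\mathbf p(x),y)$ that converge to $G$ uniformly on $\bar\Omega\times Y$, together with their $y$-derivatives computed using $\sigma'$.*

*Proof.* A fine partition of unity in $x$ reduces the problem to sums $\sum_i\chi_i(x)G(x_i,y)$. By Stone–Weierstrass, each $\chi_i$ is a uniform limit of polynomials in $\mathbf p(x)$. Each $G(x_i,\cdot)$ is a $C^1$ limit of polynomials on a box containing $Y$.

Every polynomial is a finite sum of univariate polynomials of linear forms. Replace each of these by a piecewise linear interpolant $c_0+\sum c_i\sigma(t-t_i)$ on a fine grid covering a neighborhood of the relevant range. The convention $\sigma'(0)=0$ produces its left derivative, which converges uniformly. ∎

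**Proposition 11 (Two-round refinement).** *Let $K\subset\mathcal U$ be compact and bounded in $L^\infty$. Let $\vartheta\in C(\bar\Omega;\mathbb R^n)$, put $Ea=\int\vartheta a$, and let $g$ be a $C^1$ map from a neighborhood of $EK$ to $\mathcal U$. Suppose that for each $z\in EK$ there is a continuous function $f$ on $\bar\Omega$, with values in a finite-dimensional Euclidean unit ball, such that*
$$
\|Dg(z)Ev\|\le\Lambda\,|\Phi^*(fv)|\qquad(v\in\mathcal U). \tag{9}
$$
*Then, for every $\varepsilon>0$, a ReLU AMOR network with $L=7$ and two rounds satisfies $\|\Psi_\theta(a)-g(Ea)\|<\varepsilon$ and $\operatorname{cond}_\theta(a)<\Lambda+\varepsilon$ on $K$.*

*Proof.* Compose $g$ with the orthogonal projection onto a sufficiently large finite-dimensional space of continuous functions. This preserves (9) and changes $g$ arbitrarily little on $EK$. After a cutoff, $g$ is $C^1$ on $\mathbb R^n$. Fix $\tau>0$.

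*A smooth family of factorizations.* Choose finitely many $z_i\in EK$ and smooth functions $\chi_i$ on $\mathbb R^n$ such that $\sum\chi_i^2=1$ on $EK$ and $\|Dg(z)-Dg(z_i)\|\le\tau$ on $\operatorname{supp}\chi_i$.

Let $f^i$ be given by (9) at $z_i$. The rule $S_i\Phi^*(f^iv)=Dg(z_i)Ev$ defines a linear map of norm at most $\Lambda$, which we extend by zero on the orthogonal complement of its domain. Set
$$
\begin{aligned}
f(x,z)&=(\chi_i(z)f^i(x))_i,\\
S(z)(Z_i)_i&=\textstyle\sum_i\chi_i(z)S_iZ_i,\\
\hat B(z)&=\textstyle\sum_i\chi_i(z)^2Dg(z_i).
\end{aligned}
$$
On $EK$ we have $|f|\le1$, $\|S\|\le\Lambda$, and $\|\hat B-Dg\|\le\tau$. For all $z$ and $v$,
$$
S(z)\,\Phi^*(f(\cdot,z)v)=\hat B(z)Ev. \tag{10}
$$

*The ideal scheme.* Let $\zeta=(\zeta_1,\dots,\zeta_q)$ be continuous orthonormal functions, let $P'$ be the projection onto their span, and put $\bar\zeta=\max|\zeta|$. Compute
$$
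\begin{aligned}
\psi_1&=(\vartheta a,\ \bar\zeta^{-1}\zeta a), & (z,z')&=\textstyle\int\psi_1, & \tilde a&=\bar\zeta\,\zeta\cdot z',\\
\psi_2&=f(\cdot,z)(a-\tilde a), & Z&=\Phi^*\psi_2,
\end{aligned}
$$
and return
$$
u=g(z)-\hat B(z)z+S(z)\bigl[Z+\Phi^*(f(\cdot,z)\tilde a)\bigr].
$$
The term $\Phi^*(f(\cdot,z)\tilde a)$ is a fixed smooth function of $(z,z')$ and needs no kernel. Thus $u(x)$ is a pointwise function of $(x,z,z',Z)$.

By (10), even if the first round returns arbitrary values of $(z,z')$, the output is
$$
u=g(z)+\hat B(z)(Ea-z).
$$
At the exact values, $u=g(Ea)$. The sensitivity to $z'$ is zero, and the sensitivity to $z$ is $Dg(z)-\hat B(z)$, of norm at most $\tau$. The sensitivity to $Z$ is $S(z)$, of norm at most $\Lambda$.

The forward sensitivities satisfy $\|\partial_a\psi_1\|\le\max|\vartheta|+1$ and
$$
(\partial_a\psi_2)v=f(\cdot,z)(v-P'v)+\bigl(\partial_zf(\cdot,z)Ev\bigr)(a-P'a).
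$$
The function $f$ does not depend on $P'$, and $K$ is compact. We can therefore choose $P'$ so that $\|\partial_a\psi_2\|\le1+\tau$ on $K$.

*Implementation.* Replace the three pointwise maps defining $\psi_1,\psi_2,u$ by networks $\mathcal N_1,\mathcal N_2,\mathcal N_3$ from Lemma 10, on bounded neighborhoods of the values that occur. Every new quantity is written into fresh channels, and unspecified parameters are zero.

| Stage | Operation |
|---|---|
| Lifting | Create the channels $a$ and $1$. |
| Block 0 | Decode $\mathbf p$ from the constant channel. |
| Block 1 | Copy $a$ and $\mathbf p$ across the transition. |
| Blocks 2, 3 | Form the hidden units of $\mathcal N_1$, then write $\psi_1$. |
| Block 4 | Write the means of $\psi_1$ into constant channels. |
| Blocks 5, 6 | Form the hidden units of $\mathcal N_2$, then write $\psi_2$. |
| Block 7 | Write the entries of $\Phi^*\psi_2$ into constant channels. |
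| Projection | Apply $\mathcal N_3$. |

As the approximations improve, all computed values converge uniformly. The operators $\partial_a\psi_1,\partial_a\psi_2,R_4,R_7$ are finite sums of compositions of fixed bounded operators with pointwise derivatives of the $\mathcal N_i$. They therefore converge in norm to their ideal counterparts, uniformly on $K$.

*Rescaling.* Fix such a network. Multiply the $\psi_1$ channels by $\lambda$. Leave the $\psi_2$ channels and the lifted constant unchanged, and multiply all other channels by $\lambda^2$. Uniformly on $K$,
$$
\|F_0\|=\lambda^2,\qquad\|F_4\|\le\lambda\|\partial_a\psi_1\|+O(\lambda^2),\qquad\|F_7\|\le\|\partial_a\psi_2\|+O(\lambda),
$$
where the middle bound uses that the $\psi_2$ channels are still empty.

Only blocks 0, 4, and 7 have nonzero kernels. They read the lifted constant, $\psi_1$, and $\psi_2$, respectively. Hence $R_0$ and $R_7$ are unchanged, while $R_4$ is divided by $\lambda$. For accurate $\mathcal N_i$ and small $\lambda$, the condition number exceeds
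$$(\max|\vartheta|+1)\tau+(1+\tau)\Lambda$$
by as little as we wish. Since $\tau$ was arbitrary, the proof is complete. ∎

### A.4 Proof of the Main Theorem

*Lower bound.* Let $\Lambda>\operatorname{cond}_V(\Psi^\dagger)$, fix $a_0\in U$, and put $A=D\Psi^\dagger(a_0)$. Choose an orthonormal basis $(v_j)$ of $\mathcal U$ consisting of bounded functions, with $v_1=1$.

For each $n$, choose $\delta_n>0$ so small that the cube $a(t)=a_0+\delta_n\sum_{j\le n}t_jv_j$ lies in $U$ and satisfies $\|(D\Psi^\dagger(a(t))-A)v_j\|\le1/n$ for $j\le n$. Take a network with error below $\delta_n/n$ and condition number at most $\Lambda$ on this cube. Applying (4) to the network, and the same identity to $\Psi^\dagger$, gives
$$
\|\mathbb E\,D\Psi_\theta(a(t))v_j-Av_j\|\le2/n\qquad(j\le n).
$$
By Lemmas 8 and 7(iii), $\mathbb E\,D\Psi_\theta=M_{\mu_n}+B_n$ with $\gamma_V(B_n)\le\Lambda$. Along a subsequence, $B_n$ converges in the weak operator topology to some $B$ with $\gamma_V(B)\le\Lambda$.

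Taking $j=1$ shows that $\mu_n$ converges weakly in $L^2$ to some $\mu$. Since each $v_j$ is bounded, $\mu v_j=(A-B)v_j$ for all $j$. Multiplication by $\mu$ is a closed operator that agrees with the bounded operator $A-B$ on a dense subspace, so $M_\mu=A-B$. Both $A$ and $B$ are compact, and a compact multiplication operator on $L^2(\Omega)$ is zero. Hence $\gamma_V(A)=\gamma_V(B)\le\Lambda$.

*Upper bound.* Let $\Lambda>\sup_U\gamma_V(D\Psi^\dagger)$, fix $K$, and let $\omega>0$. Choose a finite continuous partition of unity $(\vartheta_i)$ on $\bar\Omega$, with nonzero nonnegative members, such that $\mathbf p$ oscillates by at most $\omega$ on each support. Define
$$
Pa=\sum_i\frac{\langle a,\vartheta_i\rangle}{\int\vartheta_i}\,\vartheta_i .
$$
This operator is self-adjoint and contracts $L^\infty$ and $L^2$. It tends strongly to the identity as the supports shrink. By compactness of $K$ and continuity, $\Psi^\dagger(Pa)$ then tends to $\Psi^\dagger(a)$ uniformly on $K$.

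Write $\Psi^\dagger(Pa)=g(Ea)$ with $Ea=(\langle a,\vartheta_i\rangle)_i$. Then $g$ is $C^1$ near $EK$, and $Dg(Ea)E=BP$ with $B=D\Psi^\dagger(Pa)$. Choose $f$ satisfying (1) for $B$ with $t=\Lambda$. Self-adjointness of $P$ gives
$$
\Phi^*(f\,Pv)=\Phi^*((Pf)v)+\int ev,\qquad e=\bigl(P(\varphi_mf)-\varphi_mPf\bigr)_{m\le k}.
$$
The functions $Pf$ and $e$ are continuous and take values in finite-dimensional spaces. Also $|Pf|\le1$ and $|e|\le\omega$, because $e(x)$ is an average of $(\mathbf p(y)-\mathbf p(x))\otimes f(y)$ over points $y$ sharing a support with $x$.

Thus $\tilde f=(1+\omega)^{-1/2}(Pf,\ \omega^{-1/2}e)$ satisfies $|\tilde f|\le1$. Using $1\in V$ and Cauchy–Schwarz,
$$
\|BPv\|\le\Lambda\bigl(|\Phi^*((Pf)v)|+|\Phi^*(ev)|\bigr)\le(1+\omega)\Lambda\,|\Phi^*(\tilde fv)| .
$$
Proposition 11 applies with $(1+\omega)\Lambda$. Since $\omega$ is arbitrary, $\operatorname{cond}_V(\Psi^\dagger)\le\Lambda$.

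Finally, $U$ is convex, so $\operatorname{Lip}_{1\to2}=\sup_U\|D\Psi^\dagger(a)\|_{L^1\to L^2}$. Lemma 7(i) and (ii) give (2). ∎

### A.5 Proof of Proposition 3

Split $\Omega$ into sets $\Omega_1,\Omega_2$ of measure $1/2$. Let $(v_j)$ and $(b_j)$ be orthogonal sequences with values $\pm1$ on $\Omega_1$ and $\Omega_2$, respectively, and zero elsewhere. Choose a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1/25,\infty)$, and define
$$
\Psi^\dagger(a)=\mathbf 1_{\Omega_2}\sum_{j\ge1}\chi\bigl(\|\mathbf 1_{\Omega_2}a-b_j/2\|^2\bigr)\langle a,v_j\rangle .
$$
The points $b_j/2$ are at mutual distance $1/2$, so locally at most one term is nonzero. The sum is a smooth functional whose gradient is bounded in $L^\infty$, uniformly on $U$. Hence $\Psi^\dagger$ has the stated regularity and $\operatorname{Lip}_{1\to2}<\infty$.

For $\delta=1/(2n)$, let $K$ consist of the inputs $a_j(t)=b_j/2+\delta\sum_{i\le n}t_iv_i$, with $j\le n$ and $t\in[-1,1]^n$. Then $\langle\Psi^\dagger(a_j(t)),\mathbf 1_{\Omega_2}\rangle=\delta t_j/4$. If a network has error at most $\delta/8$ on $K$, then (4) gives
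$$
\frac n8\le\mathbb E\sum_{j\le n}\langle D\Psi_\theta(a_j(t))v_j,\mathbf 1_{\Omega_2}\rangle .
$$

Suppose that no block other than $\ell$ is a round. Only the term $R_\ell M_{f_\ell}$ in (6) contributes to this pairing. Moreover, $f_\ell(x)$ depends on the input only through its value at $x$. For fixed $t$, the function $f=\mathbf 1_{\Omega_1}f_\ell$ is therefore the same for all the inputs $a_j(t)$. By (3) and (5), the sum is at most
$$
\max_j\|R_\ell(a_j(t))\|\sum_{j\le n}|\Phi^*(fv_j)|
\le\sqrt{nk}\,\|f\|_\infty\max_j\|R_\ell(a_j(t))\|
\le\sqrt{nk}\,\sup_K\operatorname{cond}_\theta .
$$
Thus $\sup_K\operatorname{cond}_\theta\ge\frac18\sqrt{n/k}$, and $n$ is arbitrary. ∎

### A.6 Proofs of the Rates

Put $\Sigma_N=\sum_{|\xi|_\infty\le N}\langle\xi\rangle^{-2r}$. Then $\Sigma_N\ge cN^{d-2r}$, and $\Sigma_N\asymp\Xi_r(\varepsilon)$ whenever $N\asymp\varepsilon^{-1/(s+r)}$.

Fix a nonnegative $v\in C_c^\infty((0,1)^d)$ with $\|v\|=1$. For $N\ge2$, the bumps $v_j=N^{d/2}v(N\cdot-j)$ are orthonormal and supported in the $N^d$ grid cells $Q_j$. For $|t_j|\le1$,
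$$
\Bigl\|\sum t_jv_j\Bigr\|_\infty\le CN^{d/2},\qquad\Bigl\|\sum t_jv_j\Bigr\|_{H^s}\le CN^{s+d/2}.
$$
The second estimate is immediate for integer $s$ and follows by interpolation otherwise. Hence the cube in Lemma 9 lies in $K_s$ for
$$
\delta=c_0N^{-s-d/2},
$$
with any sufficiently small $c_0>0$. Taking $w_j=\mathbf 1_{\Omega\setminus Q_j}Av_j$ in (7), for any subfamily of $n$ bumps, yields
$$
\Bigl(\sum_j\|Av_j\|_{L^2(\Omega\setminus Q_j)}^2\Bigr)^{1/2}\le2\sqrt{\min(k,n)}\,\Lambda_\theta+2\varepsilon/\delta. \tag{11}
$$

**Proof of Theorem 4(a).** Let $A_0$ be the Fourier multiplier $\langle\xi\rangle^{-r}$, and let $A_1=\mathcal TA_0$. Both belong to $\mathcal L_r$.

For $|\xi|_\infty\le N/(4d)$, the phase $2\pi\xi\cdot x$ differs on $Q_j$ by at most $\pi/4$ from its central value. Thus $|\hat v_j(\xi)|\ge cN^{-d/2}$ for these $\xi$, and $\sum_j\|A_0v_j\|^2\ge c\Sigma_N$. Each cell is disjoint from its translate by $e_1/2$, so
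$$
\|A_0v_j\|_{L^2(\Omega\setminus Q_j)}^2+\|A_1v_j\|_{L^2(\Omega\setminus Q_j)}^2\ge\|A_0v_j\|^2 .
$$
For one of the two targets, the left side of (11) is therefore at least $c\Sigma_N^{1/2}$.

Choose $N=\lfloor c_1\varepsilon^{-1/(s+r)}\rfloor$. Then $\varepsilon/\delta\le c_0^{-1}c_1^{s+r}N^{d/2-r}$, which can be absorbed when $c_1$ is small. This gives $k\Lambda_\theta^2\ge c\,\Xi_r(\varepsilon)$.

For the target $a\mapsto(\int a)\mathbf 1\in\mathcal L_r$, inequality (11) with $N=2$ and $n=1$ gives $\Lambda_\theta\ge c$. Choose whichever target gives the larger bound. ∎

**Proof of Theorem 4(b).** Let $\kappa\ge0$ be the largest integer with $(2\kappa+1)^d+d\le k$, so that $(2\kappa+1)^d\asymp k$. Let $V$ be spanned by the coordinates and the real trigonometric polynomials with frequencies $|\xi|_\infty\le\kappa$.

Put $N=\lceil(3/\varepsilon)^{1/(s+r)}\rceil$, and let $E$ collect the real orthonormal Fourier coefficients with $|\xi|_\infty\le N$. On $K_s$,
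$$\|\Psi^\dagger(a)-\Psi^\dagger(E^*Ea)\|\le N^{-s-r}\le\varepsilon/3 .$$
Let $g$ be a mollification of $z\mapsto\Psi^\dagger(E^*z)$ with uniform error at most $\varepsilon/3$. Mollification preserves the Lipschitz inequality, so
$$
\|Dg(z)Ev\|^2\le\sum_{|\xi|_\infty\le N}\langle\xi\rangle^{-2r}|\hat v(\xi)|^2 .
$$

Tile $\mathbb Z^d$ by the sets $\eta+\{-\kappa,\dots,\kappa\}^d$, $\eta\in(2\kappa+1)\mathbb Z^d$, and keep the tiles meeting $\{|\xi|_\infty\le N\}$. Let $\alpha_\eta$ be the maximum of $\langle\xi\rangle^{-2r}$ on a tile, and put $\alpha=\sum\alpha_\eta$. Identifying $\mathbb C$ with $\mathbb R^2$, set
$$f(x)=\bigl((\alpha_\eta/\alpha)^{1/2}e^{-2\pi i\eta\cdot x}\bigr)_\eta .$$
Then $|f|=1$, and
$$
\alpha\,|\Phi^*(fv)|^2\ge\sum_\eta\alpha_\eta\sum_{|\xi-\eta|_\infty\le\kappa}|\hat v(\xi)|^2\ge\|Dg(z)Ev\|^2 .
$$
So (9) holds with $\Lambda=\sqrt\alpha$.

The central tile contributes $1$ to $\alpha$. Every other retained tile lies in $\{|\xi|_\infty\le3N\}$, and $\langle\xi\rangle$ varies on it by a factor of at most $3$. Hence
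$$
\alpha\le1+C\,\Sigma_{3N}/k. \tag{12}
$$
Proposition 11 with tolerance $\varepsilon/3$ completes the proof. ∎

**Proof of Theorem 5.** *Lower bounds.* The functions $w_j=\mathcal Tv_j$ are orthonormal and satisfy $v_jw_j=0$. With $N=\lfloor c_1\varepsilon^{-1/s}\rfloor$ and $c_1$ small, inequalities (7) and (8) give $k\Lambda_\theta^2\ge cN^d$ and $k\mathcal W_\theta\ge cN^d$.

Inequality (7) with $N=2$ and $n=1$ gives $\Lambda_\theta\ge c$. Comparing the constant inputs $0$ and $1$ gives $\mathcal W_\theta\ge1-2\varepsilon$.

*Upper bounds.* The bound on $\Lambda_\theta$ is Theorem 4(b) with $r=0$. For $\mathcal W_\theta$, use the same space and tiles. By (12), the number of tiles is $p\le1+C\varepsilon^{-d/s}/k$.

Let $\Pi$ and $\Pi_0$ be the Fourier projections onto the union of the tiles and onto the central tile. On $K_s$ we have $\|\mathcal Ta-\mathcal T\Pi a\|\le\varepsilon/3$. Modulating each tile to the origin gives
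$$
\mathcal T\Pi a=\sum_{i=1}^{2p}\phi_i\,X_i(\phi_ia),
$$
where $\phi_i$ runs through $\cos(2\pi\eta\cdot x)$ and $\sin(2\pi\eta\cdot x)$, and $X_i=(-1)^{\eta_1}\mathcal T\Pi_0$. Each $X_i$ has the form $\Phi T\Phi^*$ with $\|T\|=1$.

For equispaced points $t_1,\dots,t_q$ spanning $[-1,1]$, define
$$
\pi_q(\phi,y)=\frac1{2q}\sum_{l=1}^q\bigl(|q(\phi-t_l)+y|-|q(\phi-t_l)-y|\bigr).
$$
For bounded $y$, all but $O(1)$ summands equal $2y\operatorname{sign}(\phi-t_l)$, and every summand is bounded by $2|y|$. Thus $\pi_q(\phi,y)=\phi y+O(1/q)$ uniformly for $|\phi|\le1$ and bounded $y$.

The function $\pi_q$ is a shallow ReLU network with $4q$ units. After rescaling these units, its vector of weights on $y$ has norm $1$ and its vector of output weights has norm $2$. Assemble a network as follows.

1. The lifting creates $a$ and $1$, and block 0 decodes $\mathbf p$.
2. Block 1 copies $a$ and forms the hidden units of shallow networks approximating the $\phi_i$.
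3. Block 2 forms the hidden units of all $\pi_q(\phi_i,a)$. Its weights on $a$ have norm $\sqrt{2p}$.
4. The kernel of block 3 writes $y_i=X_i\pi_q(\phi_i,a)$. It is block diagonal in $i$ and has norm at most $2$.
5. The projection returns $\sum_i\pi_q(\phi_i,y_i)$. Its weights on $(y_i)$ have norm $1$, and $\|W_2^{\mathcal Q}\|=2\sqrt{2p}$.

The $y_i$ are bounded uniformly in $x$, $q$, and $a\in K_s$. Choosing $q$ large, and then approximating the $\phi_i$ well, gives total error at most $\varepsilon$.

All remaining weights leave the lifted constant, the mode channels, or the hidden units for the $\phi_i$. Rescale these three groups by $\lambda^3$, $\lambda^2$, and $\lambda$. This divides each remaining weight by $\lambda$ and otherwise changes only biases. For large $\lambda$, we obtain $\mathcal W_\theta\le Cp$. ∎

**Proof of Theorem 6.** Let $u_0=\Psi^\dagger(0)$. For $v\in L^\infty$, let $Av\in H_0^1$ solve $-\Delta(Av)=\nabla\cdot(v\nabla u_0)$. The energy estimate gives
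$$
\|\Psi^\dagger(a)-u_0-Aa\|\le C\|a\|_\infty^2\qquad(\|a\|_\infty\le1).
$$
Lemma 9 and (11) therefore apply with $\varepsilon'=\varepsilon+Cc_0^2N^{-2s}$ in place of $\varepsilon$. For $N=\lfloor c_1\varepsilon^{-1/(s+1)}\rfloor$ and $s\ge1$,
$$
\varepsilon'/\delta\le\bigl(c_1^{s+1}/c_0+Cc_0\bigr)N^{d/2-1}. \tag{13}
$$
Choosing first $c_0$ and then $c_1$ makes the prefactor as small as required below.

The function $u_0$ is smooth in $\Omega$ and nonconstant. Choose $y_*\in\Omega$ with $\nabla u_0(y_*)\ne0$, and let $\nu$ be the unit vector in this direction. Near $(y_*,y_*)$, the Dirichlet Green's function is the fundamental solution plus a smooth function. Off the diagonal, the kernel of $-A$ is therefore
$$
c_d\,\frac{(x-y)\cdot\nabla u_0(y)}{|x-y|^d}+O(1),\qquad c_d>0 .
$$
For a small fixed $r_0$, this kernel is at least $c|x-y|^{1-d}$ whenever $x,y$ are within $2r_0$ of $y_*$ and $(x-y)\cdot\nu\ge\frac12|x-y|$.

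Keep the $n\asymp N^d$ cells contained in the ball of radius $r_0$ about $y_*$, and denote their centers by $y_j$. For a sufficiently large constant $C_1$,
$$
-Av_j(x)\ge cN^{-d/2}|x-y_j|^{1-d} \tag{14}
$$
on the truncated cone
$$(x-y_j)\cdot\nu\ge\tfrac34|x-y_j|,\qquad C_1/N\le|x-y_j|\le r_0 .$$
Integrating the square of (14) and summing over $j$ gives, for large $N$,
$$
\sum_j\|Av_j\|_{L^2(\Omega\setminus Q_j)}^2\ge c\int_{C_1/N}^{r_0}t^{1-d}\,dt\ge c\begin{cases}\log N,&d=2,\\N^{d-2},&d\ge3.\end{cases}
$$
Together with (11) and (13), this proves the bound on $\Lambda_\theta$.

For the bound on $\mathcal W_\theta$, take $w_j=-v_j(\cdot-2C_1\nu/N)$. These functions are orthonormal, and each is supported in its truncated cone. By (14), $\langle Av_j,w_j\rangle\ge c/N$. Thus (8) gives
$$
cN^{d-1}\le2k\,\mathcal W_\theta+2N^{d/2}\varepsilon'/\delta .
$$
The last term is absorbed by (13), so $k\mathcal W_\theta\ge cN^{d-1}\ge c\,\varepsilon^{-(d-1)/(s+1)}$. ∎
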